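\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\PIP}{\mathtt{PIP}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{Sharp Finite-Sample Error and Minimax Optimality of\\
Variable-Complexity Weighted-Tempered Gibbs Samplers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Truong's variable-complexity weighted-Tempered Gibbs Sampler (VC-wTGS) estimates
the posterior inclusion probabilities (PIPs) of $P$ covariates using, on average,
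$S$ conditional PIP computations per iteration. The known bound on its mean
squared error after $T$ iterations is of order $(P/S)^2(\log T)/T$, multiplied by
the squared ratio of the extreme importance weights. This ratio can be
exponential in the sample size. In this paper, we determine the error of the same
estimator up to a second-order term. For every dataset, initial distribution,
$S$ and $T$, the root mean squared error is
$\sigma\sqrt{P/(ST)}\pm O(BP/(ST))$, where $\sigma^2$ is the asymptotic variance
of wTGS and the implied constant is universal. The factor $B$ is bounded by an
explicit polynomial in the posterior mean model size $\kappa$, a relaxation time
$R$, and the logarithm of the initial density ratio. We also give a
high-probability bound. Finally, we show that the resulting rate
$\kappa RP/(ST)$ is minimax optimal, over a wide range of budgets, among all
algorithms that access the target through pointwise evaluations.
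\end{abstract}

\section{Introduction}

Markov chain Monte Carlo (MCMC) is the usual way to compute posterior inclusion
probabilities (PIPs) in Bayesian variable selection, since $P$ covariates give
rise to $2^P$ models. The Gibbs sampler spends most of its updates on covariates
that are unlikely to enter the model. Zanella and Roberts \cite{ZR} addressed
this with the weighted Tempered Gibbs Sampler (wTGS), which selects the next
coordinate in an informed way and corrects for the selection with importance
weights. One step of wTGS needs all $P$ conditional PIPs. Jankowiak \cite{Jan}
reduced this number to $S$ by working with random subsets of covariates. Truong
\cite{Tru} proposed the variable-complexity sampler VC-wTGS, which makes a full
wTGS step with probability $S/P$ and otherwise stays idle. The main theorem of
\cite{Tru} bounds the mean squared error of the associated Rao-Blackwellized
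estimator, for a fixed dataset, by
\begin{equation}\label{old}
O\bigg(\frac{\log T}{T}\Big(\frac PS\Big)^2
\Big(\frac{\max_\gamma\phi(\gamma)}{\min_\gamma\phi(\gamma)}\Big)^2\bigg),
\end{equation}
where $1/\phi(\gamma)$ is the importance weight of the model $\gamma$. The
implied constant depends on the dataset.

Sharper information is available in the limit $T\to\infty$. Zanella and Roberts
\cite[Lemma 2]{ZR} and Zhou and Smith \cite[Lemma 2]{ZS} bounded the asymptotic
variance of importance tempering by the relaxation time of a continuous-time
chain whose mean holding times are the weights. This point of view was developed
further in \cite{LSZ,LVZ,Zhou}. These results do not say how many iterations
are needed before the asymptotic variance describes the error. Concentration
inequalities for Markov processes \cite{Wu,Lez,Zhu} do not settle this either,
because they concern a fixed time horizon, whereas the cost of the sampler is
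its number of jumps. Zhou \cite{Zhou} points out this distinction. Inequalities
for discrete-time chains, such as those in \cite{Pau}, can be applied to the
numerator and denominator of the estimator. However, they then involve the
largest weight and the spectral gap of the jump chain, and they give upper
bounds only.

There is also the question of whether another algorithm could make better use of
$ST$ conditional PIPs. The closest result we know is due to Chierichetti and
Haddadan \cite{CH}, who found the query complexity of averaging a function over a
graph that must be explored from a seed vertex. In variable selection the graph
is a known hypercube, and any model may be evaluated at any time.

In this paper, we answer both questions. The sampler and the estimator are those
of \cite{Tru}, with no modification and no burn-in. Our contributions are as
follows.
\begin{itemize}
\item We give a two-sided bound on the root mean squared error at every finite
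$T$, with the exact leading constant and an explicit second-order term
(Theorem~\ref{main}). Compared with \eqref{old}, it removes the factor $\log T$,
one factor $P/S$, and the ratio of weights. The case $S=P$ covers wTGS itself.
\item We give a deviation inequality whose Gaussian term has exactly the variance
of the asymptotic bound in \cite{ZR,ZS}. It controls all $P$ PIPs at once at a
polylogarithmic cost.
\item We show that no algorithm based on pointwise evaluations of the target has
a better worst-case dependence on $P/S$, on $T$, on the model size, or on the
relaxation time, in the range of budgets stated in Theorem~\ref{lower}.
\end{itemize}

\section{Preliminaries}

\subsection{Mathematical Backgrounds}

Let $\Omega=\{0,1\}^P$. We identify $\gamma\in\Omega$ with a subset of $[P]$, and
write $|\gamma|$ for its size and $\gamma\pm j$ for the result of adding or
removing $j$. Throughout, $C$ and $c$ denote positive universal constants, which
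may change from line to line.

Let $\mu$ be a strictly positive distribution on $\Omega$, and write
$\mu(f)=\sum_\gamma\mu(\gamma)f(\gamma)$. Consider the birth--death process which
flips coordinate $j$ at rate
\begin{equation}\label{rates}
q_j(\gamma)=\frac12\quad (j\in\gamma),\qquad
q_j(\gamma)=\frac{\mu(\gamma+j)}{2\mu(\gamma)}\quad (j\notin\gamma).
\end{equation}
Put $\phi=\sum_jq_j$. The jump chain $K$ flips coordinate $j$ with probability
$q_j/\phi$, so $K(\gamma,\gamma)=0$. The generator is $L=\phi(K-I)$. For
$j\in\gamma$ we have
$\mu(\gamma)q_j(\gamma)=\mu(\gamma-j)q_j(\gamma-j)=\mu(\gamma)/2$. Hence $L$ is
$\mu$-reversible, and
\begin{align}
\cE(f,g):=-\mu(fLg)&=\frac12\sum_\gamma\mu(\gamma)\sum_{j\in\gamma}
\big(f(\gamma)-f(\gamma-j)\big)\big(g(\gamma)-g(\gamma-j)\big),\label{dir}\\
\mu(\phi f)&=\frac12\sum_\gamma\mu(\gamma)\sum_{j\in\gamma}
\big(f(\gamma)+f(\gamma-j)\big).\label{flux}
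\end{align}
We abbreviate $\cE(f)=\cE(f,f)$. Taking $f=1$ in \eqref{flux} gives
\[
\mu(\phi)=\mu(|\gamma|)=:\kappa .
\]
The chain $K$ is reversible with respect to $\pi:=\mu\phi/\kappa$, and
$\cE(f)=\kappa\langle f,(I-K)f\rangle_\pi$.

Let $R\ge1$ be any upper bound on the relaxation time of $L$, that is,
\begin{equation}\label{PI}
\Var_\mu(f)\le R\,\cE(f)\qquad\text{for all }f:\Omega\to\mathbb R.
\end{equation}
For $u\ge1$ define
\begin{equation}\label{defB}
H(u):=\min\{P,\ \kappa+Ru^2\},\qquad B(u):=R\,u\,H(u).
\end{equation}
Both functions are nondecreasing. We have $H(u)\ge\max\{1,\kappa\}$, and for
$a\ge1$ we have $H(au)\le a^2H(u)$ and $B(au)\le a^3B(u)$.

\subsection{Problem Set-up}

The dataset is $\cD=\{X,Y\}$, with $X\in\mathbb R^{N\times P}$ and
$Y\in\mathbb R^N$. As in \cite{Jan,Tru}, the $\gamma_j$ are independent
$\mathtt{Bern}(h)$ variables a priori, with $0<h<1$, and
\[
\varsigma^2\sim\mathtt{InvGamma}(\tfrac12\nu_0,\tfrac12\nu_0\lambda_0),\qquad
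\beta_\gamma\sim\mathcal N(0,\varsigma^2\tau^{-1}I),\qquad
Y\sim\mathcal N(X_\gamma\beta_\gamma,\varsigma^2I).
\]
We take $\mu=p(\cdot|\cD)$. Denote the conditional PIP by
$c_i(\gamma)=p(\gamma_i=1|\gamma_{-i},\cD)$. Then $\PIP(i)=\mu(c_i)$, and
$\kappa=\sum_i\PIP(i)$ is the posterior mean model size. We set
\[
v_i:=\Var_\mu(c_i)\le\PIP(i)\big(1-\PIP(i)\big).
\]
Section~\ref{sec:main} uses only the positivity of $\mu$. The form of the
regression model is used in Section~\ref{sec:ex}.

\section{Main Results}\label{sec:main}

\subsection{Introduction to VC-wTGS}

The rates \eqref{rates} can be written as
$q_j(\gamma)=\frac12c_j(\gamma)/p(\gamma_j|\gamma_{-j},\cD)$. Thus $\phi$ is the
function in \cite[Theorem 1]{Tru}, and $K$ is the wTGS kernel with weighting
function $c_j$. We recall the sampler in ALG~\ref{alg}. In \cite{Tru} the initial
distribution $\nu$ is the prior; here it is arbitrary.

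\begin{algorithm}[ht]
\caption{VC-wTGS \cite{Tru}}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} $0<S\le P$, an integer $T\ge1$, and a distribution
$\nu$ on $\Omega$.
\STATE Draw $\gamma^{(0)}\sim\nu$. Put $Q^{(1)}=1$, and draw
$Q^{(2)},\dots,Q^{(T)}$ independently from $\mathtt{Bern}(S/P)$.
\FOR{$t=1,\dots,T$}
\STATE If $Q^{(t)}=1$, draw $\gamma^{(t)}\sim K(\gamma^{(t-1)},\cdot)$ and
compute its $P$ conditional PIPs.
\STATE If $Q^{(t)}=0$, keep $\gamma^{(t)}=\gamma^{(t-1)}$.
\ENDFOR
\STATE {\bfseries Output:} for each $i\in[P]$,
$\displaystyle E_{i,T}=\frac{\sum_{t=1}^TQ^{(t)}c_i(\gamma^{(t)})/\phi(\gamma^{(t)})}
{\sum_{t=1}^TQ^{(t)}/\phi(\gamma^{(t)})}$.
\end{algorithmic}
\end{algorithm}

Fix $i$ and put $g=c_i-\PIP(i)$, so that $|g|\le1$. For a Markov chain
$\xi_1,\xi_2,\dots$ with kernel $K$, define
\[
A_n=\sum_{k=1}^n\frac{g(\xi_k)}{\phi(\xi_k)},\qquad
W_n=\sum_{k=1}^n\frac1{\phi(\xi_k)}.
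\]
The states produced at the iterations with $Q^{(t)}=1$ form such a chain, with
$\xi_1\sim\nu K$. It is independent of $n_T:=\sum_{t\le T}Q^{(t)}$, and
\begin{equation}\label{ratio}
E_{i,T}-\PIP(i)=A_{n_T}/W_{n_T}.
\end{equation}
We write $\bar n=ST/P$, and we use $\Prob_\pi$ and $\E_\pi$ when $\xi_1\sim\pi$.

Let $z$ be the solution of $-Lz=g$ with $\mu(z)=0$, and define
\begin{equation}\label{sigma}
\sigma_i^2:=\kappa\big(2\mu(zg)-\mu(g^2/\phi)\big).
\end{equation}
This is the asymptotic variance of wTGS. From
$\mu(z^2)\le R\cE(z)=R\mu(zg)$ and the Cauchy--Schwarz inequality, we get
\begin{equation}\label{zb}
\mu(z^2)\le R^2v_i,\qquad \cE(z)\le Rv_i,\qquad \sigma_i^2\le2\kappa Rv_i.
\end{equation}
The last inequality is the asymptotic bound of \cite{ZR,ZS} in our normalization.

\subsection{Theoretical Bounds for Algorithm \ref{alg}}

First, we show that an inequality for the Dirichlet form of $L$ controls weighted
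sums over a fixed number of jumps. This is a jump-chain counterpart of the
Feynman--Kac bounds in \cite{Wu,Lez}. It needs neither a bound on the weights nor
aperiodicity of $K$.

\begin{lemma}\label{transfer}
Let $V:\Omega\to\mathbb R$ and $a>0$ satisfy $\mu(V\psi^2)\le a\,\cE(\psi)$ for
all $\psi$. Then, for all $n\ge1$ and $u>0$,
\[
\Prob_\pi\bigg[\sum_{k=1}^n\frac{V(\xi_k)}{\phi(\xi_k)}>au\bigg]\le e^{1-u}.
\]
\end{lemma}

\begin{proof}
Put $G=V/(a\phi)$. The assumption reads
$\pi(G\psi^2)\le\langle\psi,(I-K)\psi\rangle_\pi$. Taking $\psi$ to be the
indicator of a state shows that $G\le1$. Moreover,
\[
\langle\psi,K\psi\rangle_\pi\le\pi\big((1-G)\psi^2\big)\le\pi(e^{-G}\psi^2).
\]
The operator $K_G=e^{G/2}Ke^{G/2}$ is self-adjoint on $L_2(\pi)$ and has
nonnegative entries. With $\psi=e^{G/2}|f|$, we obtain
$|\langle f,K_Gf\rangle_\pi|\le\langle|f|,K_G|f|\rangle_\pi\le\pi(f^2)$, so
$\|K_G\|\le1$. Therefore
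\[
\E_\pi\exp\Big(\sum_{k=1}^nG(\xi_k)\Big)
=\langle e^{G/2},K_G^{\,n-1}e^{G/2}\rangle_\pi\le\pi(e^G)\le e,
\]
and Markov's inequality completes the proof.
\end{proof}

The next lemma supplies the functions $V$. Its part (b) says that $\phi$ is close
to $|\gamma|$ as a quadratic form, even though $\phi$ may be very large at some
states. The proof is in Appendix~\ref{app:forms}.

\begin{lemma}\label{forms}
The following hold for every $\psi:\Omega\to\mathbb R$.
\begin{enumerate}
\item[(a)] If $f-\mu(f)\le b$ and $\delta>0$, then
\[
\mu\big((f-\mu(f)-\delta)\psi^2\big)\le R\big(b+\Var_\mu(f)/\delta\big)\cE(\psi).
\]
\item[(b)] Let $0<\eps\le1$, let $b\ge0$ be an integer, and put
$f_b(\gamma)=\min\{|\gamma|,b+1\}$. Then $\Var_\mu(f_b)\le\kappa H(1)$, and
\begin{align}
\mu\big(\phi\,\one\{|\gamma|\le b\}\psi^2\big)
&\le(1+\eps)\mu(f_b\psi^2)+(2/\eps)\cE(\psi),\label{up}\\
\mu(\phi\psi^2)&\ge(1-\eps)\mu(|\gamma|\psi^2)-(2/\eps)\cE(\psi).\label{down}
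\end{align}
\item[(c)] For each $u\ge1$ there is an integer $b(u)\ge0$ such that
$b(u)+1\le CH(u)$ and $\pi(|\gamma|>b(u))\le e^{-u}$.
\end{enumerate}
\end{lemma}

Now we can control the sum of the weights. This is the step that removes the ratio
$\max\phi/\min\phi$.

\begin{lemma}\label{den}
For all $n\ge1$ and $u\ge1$, with $\Prob_\pi$-probability at least $1-Ce^{-u}$,
\[
|\kappa W_n-n|\le C\big(\sqrt{nB(u)}+B(u)\big).
\]
\end{lemma}

\begin{proof}
Fix $0<\eps\le1/2$. Apply Lemma~\ref{forms}(a) with $f=-|\gamma|=-f_P$,
$b=\kappa$ and $\delta=\eps\kappa$, and combine the result with \eqref{down}.
This gives
\[
\mu\big(((1-\eps)^2\kappa-\phi)\psi^2\big)\le\frac{4RH(1)}{\eps}\cE(\psi).
\]
By Lemma~\ref{transfer}, with probability at least $1-e^{1-u}$,
\begin{equation}\label{W1}
(1-\eps)^2\kappa W_n-n\le4B(u)/\eps.
\end{equation}

For the other direction, let $b=b(u+\log(1/\eps))$. Then
\[
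\pi(|\gamma|>b)\le\eps e^{-u},\qquad
b+1\le C\big(1+\log(1/\eps)\big)^2H(u)\le CH(u)/\eps.
\]
Apply Lemma~\ref{forms}(a) to $f_b$ with $\delta=\eps\kappa$. Since
$\mu(f_b)\le\kappa$ and $0\le f_b\le b+1$, inequality \eqref{up} yields
\[
\mu\big((\phi\,\one\{|\gamma|\le b\}-(1+\eps)^2\kappa)\psi^2\big)
\le\frac{CRH(u)}{\eps}\cE(\psi).
\]
By Lemma~\ref{transfer}, with probability at least $1-e^{1-u}$,
\begin{equation}\label{W2}
\#\{k\le n:|\xi_k|\le b\}-(1+\eps)^2\kappa W_n\le CB(u)/\eps.
\end{equation}
By stationarity and Markov's inequality, the count in \eqref{W2} is at least
$(1-\eps)n$ with probability at least $1-e^{-u}$. On the intersection of these
three events, \eqref{W1} and \eqref{W2} give
$|\kappa W_n-n|\le C(\eps n+B(u)/\eps)$. It remains to choose
$\eps=\min\{1/2,\sqrt{B(u)/n}\}$.
\end{proof}

The corresponding estimates for the numerator are proved in
Appendix~\ref{app:num}.

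\begin{lemma}\label{num}
Let $n\ge1$ and $u\ge1$.
\begin{enumerate}
\item[(a)] With $\Prob_\pi$-probability at least $1-Ce^{-u}$, we have
$\kappa|A_n|\le2\sqrt{\kappa Rv_inu}+CB(u)$.
\item[(b)] We have $\sigma_i^2\ge0$ and
$\big|\kappa(\E_\pi A_n^2)^{1/2}-\sigma_i\sqrt n\big|\le CB(1)$.
\item[(c)] We have $\sigma_i=0$ if and only if $c_i$ is constant.
\end{enumerate}
\end{lemma}

Next, we remove the assumption of stationarity. We recall the maximal coupling
theorem.

\begin{lemma}[\cite{Gri,Gol}]\label{maxc}
Let $\bar K$ be a Markov kernel on a finite set, and let $\nu_1,\nu_2$ be initial
distributions. The two chains can be coupled so that, for every $m\ge0$, the
probability that they agree at all times $t\ge m$ is
$1-d_{\rm TV}(\nu_1\bar K^m,\nu_2\bar K^m)$.
\end{lemma}

It lets us replace the self-normalized error by a linear statistic of a
stationary chain. See Appendix~\ref{app:lin} for the proof.

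\begin{lemma}\label{lin}
Let $\ell\ge1$ satisfy $\nu\le e^\ell\pi$. The chain $\xi$ with $\xi_1\sim\nu K$
can be coupled with a stationary chain $\xi'$ so that, for each $n\ge1$ and
$u\ge1$, with probability at least $1-Ce^{-u}$,
\[
\bigg|\frac{A_n}{W_n}-\frac{\kappa A_n'}{n}\bigg|\le\frac{CB(\ell+u)}{n}.
\]
Here $A_n'$ is the sum $A_n$ formed from $\xi'$.
\end{lemma}

Lemmas~\ref{num} and \ref{lin} lead to our first main result.

\begin{theorem}\label{main}
Let $R\ge1$ satisfy \eqref{PI}, let $\ell\ge1$ satisfy $\nu\le e^\ell\pi$, and
recall that $B(u)=Ru\min\{P,\kappa+Ru^2\}$. There is a universal constant $C$
such that, for every dataset, every $i\in[P]$, every $0<S\le P$ and every
$T\ge1$,
\begin{equation}\label{sharp}
\bigg|\Big(\E\big|E_{i,T}-\PIP(i)\big|^2\Big)^{1/2}
-\sigma_i\sqrt{\frac{P}{ST}}\bigg|\le C\,B(\ell)\,\frac{P}{ST}.
\end{equation}
Here $\sigma_i^2\le2\kappa Rv_i$, and $\sigma_i>0$ unless $c_i$ is constant, in
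which case the estimator is exact. In particular,
\begin{equation}\label{simple}
\E\big|E_{i,T}-\PIP(i)\big|^2\le C\,B(\ell)\,\frac{P}{ST}.
\end{equation}
Moreover, for every $u\ge1$, with probability at least $1-Ce^{-u}$,
\begin{equation}\label{tail}
\big|E_{i,T}-\PIP(i)\big|\le2\sqrt{\kappa Rv_i\,u\,\frac{P}{ST}}
+C\,B(\ell+u)\,\frac{P}{ST}.
\end{equation}
\end{theorem}

\begin{proof}
The statements about $\sigma_i$ are \eqref{zb} and Lemma~\ref{num}(c). Write
$\|Z\|=(\E Z^2)^{1/2}$. Since $B(\ell+u)\le(1+u)^3B(\ell)$, integrating the tail
bound in Lemma~\ref{lin} gives $\|A_n/W_n-\kappa A_n'/n\|\le CB(\ell)/n$.
Together with Lemma~\ref{num}(b), this shows that for every fixed $n$,
\begin{equation}\label{fixedn}
\Big|\,\|A_n/W_n\|-\sigma_i/\sqrt n\,\Big|\le CB(\ell)/n.
\end{equation}
The variable $n_T-1$ is binomial with parameters $T-1$ and $S/P$. The identities
$\frac1{k+1}\binom{T-1}{k}=\frac1T\binom T{k+1}$ and
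$\frac1{(k+1)(k+2)}\binom{T-1}{k}=\frac1{T(T+1)}\binom{T+1}{k+2}$ give
\[
\E\frac1{n_T}=\frac{1-(1-S/P)^T}{\bar n},\qquad
\E\frac1{n_T^2}\le\E\frac2{n_T(n_T+1)}\le\frac2{\bar n^2}.
\]
As $n_T$ is independent of $\xi$, it follows from \eqref{ratio}, \eqref{fixedn}
and Minkowski's inequality that
\[
\Big|\,\|E_{i,T}-\PIP(i)\|-\sigma_i(\E n_T^{-1})^{1/2}\Big|\le CB(\ell)/\bar n.
\]
In addition,
$0\le\bar n^{-1/2}-(\E n_T^{-1})^{1/2}\le\bar n^{-1/2}e^{-\bar n}\le1/\bar n$
and $\sigma_i\le\sqrt{B(\ell)}\le B(\ell)$. This proves \eqref{sharp}. If
$\bar n\ge B(\ell)$, then \eqref{simple} follows from \eqref{sharp}. Otherwise it
holds because the error is at most $1$.

For the same reason, \eqref{tail} is trivial when $\bar n<8u$. Suppose that
$\bar n\ge8u$, and put $y=\sqrt{2u/\bar n}\le1/2$. By Lemmas~\ref{num}(a) and
\ref{lin}, conditionally on $n_T$, with probability at least $1-Ce^{-u}$,
\[
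|E_{i,T}-\PIP(i)|\le2\sqrt{\kappa Rv_iu/n_T}+CB(\ell+u)/n_T.
\]
The variable $n_T$ stochastically dominates a binomial variable with mean
$\bar n$. By Chernoff's bound, $n_T\ge(1-y)\bar n$ with probability at least
$1-e^{-u}$. Finally, $(1-y)^{-1/2}\le1+y$ and
$y\sqrt{\kappa Rv_iu/\bar n}\le CB(u)/\bar n$. This proves \eqref{tail}.
\end{proof}

\begin{remark}
Taking $u=\log(CP/\alpha)$ in \eqref{tail} bounds the errors of all $P$ estimates
simultaneously with probability at least $1-\alpha$.
\end{remark}

\begin{remark}
The derivation of \eqref{old} in the April 2023 version of \cite{Tru} uses its
Lemma 7, which asserts a spectral gap of at least $1-S/P$. The chain
$\gamma^{(t)}$ has kernel $I-\frac SP(I-K)$, whose gap is at most $2S/P$, so the
assertion cannot hold for $S<P/3$. We do not use it. For each fixed dataset,
\eqref{old} is a consequence of \eqref{simple}.
\end{remark}

\subsection{A Lower Bound for All Algorithms}

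By Theorem~\ref{main}, VC-wTGS has mean squared error $O(\kappa RP/(ST))$ once
the second-order term is negligible. We now show that this rate is optimal.

\begin{definition}
For $\gamma^\circ\in\Omega$, let $\mathcal C(s,R,\gamma^\circ)$ be the class of
positive distributions $\mu$ on $\Omega$ which satisfy $\kappa\le s$,
inequality \eqref{PI}, and $\pi(\gamma^\circ)\ge P^{-s}$. An \emph{algorithm with
budget $2ST$} is a randomized procedure which knows $P,s,R,\gamma^\circ$,
evaluates an unnormalized mass function $w\propto\mu$ at adaptively chosen
states, and returns an estimate of $\PIP(1)=\mu(\gamma_1=1)$. Its expected number
of evaluations must be at most $2ST$ whenever
$\mu\in\mathcal C(s,R,\gamma^\circ)$.
\end{definition}

A conditional PIP is a function of two values of $w$. Hence the definition covers
every method that sees the target only through an average of $ST$ conditional
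PIPs, including subset samplers which adapt their anchor sets from these values.
VC-wTGS needs at most $1+P(n_T+1)$ evaluations, so it is covered when
$\bar n\ge3$.

Assume from now on that
\begin{equation}\label{range}
s\ge10,\qquad R\ge512,\qquad P\ge4s,\qquad
sR\le\frac{ST}{P}\le2^{-16}\Big(\frac Ps\Big)^{s/10}.
\end{equation}
Some upper limit on the budget is necessary, since $2^P$ evaluations determine
$\mu$.

Our construction attaches rare heavy states to a rapidly mixing base, an idea
taken from the decoration construction of \cite{CH}. We hide each attachment
behind an unknown coordinate and an unknown Hamming syndrome. These produce the
factors $P$ and $s$, respectively.

Let $m\ge2$ be the power of two with $s/10<m\le s/5$, and put
\[
r=\frac R{128}\ge4,\qquad \delta=\sqrt{\frac{rm}{512\,\bar n}}\le1,\qquad
\eps=\frac{\delta\,2^{-P}}{200P}.
\]
Partition $[P]$ into $\{1\}$, $m$ blocks of size $\lfloor P/(4m)\rfloor\ge P/s$,
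a set $F$ of size $m$, and a remaining set $J$. Then $|J|\ge P/2$. An
\emph{address} is a set consisting of one element of each block. By
\eqref{range}, the number of addresses satisfies $M\ge2^{16}\bar n$. A \emph{base
state} is a set $a\cup y$, where $a$ is an address and $y\subseteq F$. Fix a base
state $\gamma^\circ$.

Identify $F$ with the group $\mathbb F_2^{\log_2m}$, and let
$\operatorname{syn}(y)$ be the sum of the elements of $y$. Each value of
$\operatorname{syn}$ is taken by $2^m/m$ sets. Also, for any $y\subseteq F$ and
$x\in F$,
\begin{equation}\label{syn}
\text{there is exactly one }j\in F\text{ with }
\operatorname{syn}(y\triangle\{j\})=x.
\end{equation}
Give each address a label $\omega_a\in\{0\}\cup(F\times J)$. If $\omega_a=(x,j)$,
call the base states $\gamma=a\cup y$ with $\operatorname{syn}(y)=x$
\emph{marked}, and call the corresponding states $\gamma\cup\{j\}$ and
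$\gamma\cup\{j,1\}$ \emph{heavy}. Define $\mu_\omega\propto w_\omega$ by
\[
w_\omega(\gamma)=
\begin{cases}
1,&\gamma\text{ is a base state},\\
mr,&\gamma\text{ is heavy},\\
\eps^{|\gamma\triangle\gamma^\circ|},&\text{otherwise}.
\end{cases}
\]
The following lemma is proved in Appendix~\ref{app:hard}.

\begin{lemma}\label{hard}
For every labelling $\omega$, we have $\mu_\omega\in\mathcal C(s,R,\gamma^\circ)$.
If $t_\omega=\frac rM\#\{a:\omega_a\ne0\}$ and $\Phi(t)=t/(1+2t)$, then
$|\mu_\omega(\gamma_1=1)-\Phi(t_\omega)|\le\delta/200$.
\end{lemma}

\begin{theorem}\label{lower}
Under \eqref{range}, there is a state $\gamma^\circ$ such that the output
$\widehat E$ of every algorithm with budget $2ST$ satisfies
\[
\sup_{w\,\propto\,\mu\in\mathcal C(s,R,\gamma^\circ)}
\E\big|\widehat E-\PIP(1)\big|^2\ \ge\ c\,sR\,\frac{P}{ST}.
\]
Conversely, if $ST/P\ge R^3s^5\log^6P$, then VC-wTGS started at $\gamma^\circ$
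has mean squared error at most $C\,sRP/(ST)$ for every
$\mu\in\mathcal C(s,R,\gamma^\circ)$.
\end{theorem}

\begin{proof}
For the upper bound, take $\ell=s\log P$ in \eqref{sharp}. Then
$\sigma_1^2\le sR/2$ and $B(\ell)\le2R^2\ell^3$, so that
$B(\ell)^2/\bar n^2\le4sR/\bar n$.

For the lower bound, we use Le Cam's method with two mixtures. Put $\alpha_0=1/r$
and $\alpha_1=(1+\delta)/r\le1/2$. Under $\Prob_b$, $b\in\{0,1\}$, the labels are
independent. Each is $0$ with probability $1-\alpha_b$, and is otherwise uniform
on $F\times J$. Write $U=m|J|\ge mP/2$.

The value $w_\omega(\gamma)$ depends on $\omega$ only if $\gamma$ is of the form
$a\cup y\cup\{j\}$ or $a\cup y\cup\{j,1\}$ with $j\in J$. In that case it reveals
exactly whether $\omega_a=(\operatorname{syn}(y),j)$. Given the past, an
evaluation therefore either has a known answer, or tests a new label at an address
which has had $k<U$ distinct failed tests and no success. The conditional
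probability of success under $\Prob_b$ is then $p_b=\alpha_b/(U-k\alpha_b)$. We
have
\[
\frac{p_1}{p_0}=1+\frac{\delta U}{U-k\alpha_1}\in[1,1+2\delta],\qquad
p_0\le\frac2{rU},\qquad p_1\le\frac12.
\]
Hence the Kullback--Leibler divergence of $\mathtt{Bern}(p_0)$ from
$\mathtt{Bern}(p_1)$ is at most
\[
\frac{(p_1-p_0)^2}{p_1(1-p_1)}\le8\delta^2p_0\le\frac{32\delta^2}{rmP}.
\]
There are at most $MU$ new tests, and by Lemma~\ref{hard} their expected number
under $\Prob_0$ is at most $2ST=2\bar nP$. By the chain rule, applied
conditionally on the internal randomness of the algorithm, the divergence between
the two laws of $\widehat E$ is at most $64\bar n\delta^2/(rm)=1/8$. By Pinsker's
inequality, their total variation distance is at most $1/4$. With
$\theta=\Phi(1+\delta/2)$, it follows that
\begin{equation}\label{test}
\Prob_0[\widehat E\ge\theta]+\Prob_1[\widehat E<\theta]\ge3/4.
\end{equation}

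Under $\Prob_b$, the variable $t_\omega$ has mean $1+b\delta$ and variance at most
$2r/M$. By Chebyshev's inequality,
\[
\Prob_b\big[|t_\omega-1-b\delta|>\delta/4\big]\le\frac{32r}{M\delta^2}
=\frac{2^{14}\bar n}{Mm}\le\frac18.
\]
The function $\Phi$ is increasing, and $\Phi'\ge1/25$ on $[1,2]$. By
Lemma~\ref{hard}, we have $\PIP(1)\le\theta-\delta/200$ with
$\Prob_0$-probability at least $7/8$, and $\PIP(1)\ge\theta+\delta/200$ with
$\Prob_1$-probability at least $7/8$. Combining this with \eqref{test}, we obtain
\[
\sum_{b=0}^1\Prob_b\big[|\widehat E-\PIP(1)|\ge\delta/200\big]\ge\frac12.
\]
Thus, for some labelling $\omega$, the mean squared error is at least
$\frac14(\delta/200)^2\ge c\,sR/\bar n$.
\end{proof}

\begin{remark}
We do not claim that the distributions $\mu_\omega$ are regression posteriors, so
Theorem~\ref{lower} does not restrict algorithms which use $X$ and $Y$ directly.
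For VC-wTGS itself, \eqref{sharp} is a lower bound on every dataset. We also do
not claim that the powers of $R$ and $\ell$ in the second-order term are optimal.
\end{remark}

\section{Examples}\label{sec:ex}

In this section, we compare \eqref{old} with Theorem~\ref{main} analytically in
the regression model. Put
\[
\Sigma_\gamma=I_N+\tau^{-1}X_\gamma X_\gamma^\top,\qquad
Z_\gamma=Y^\top\Sigma_\gamma^{-1}Y+\nu_0\lambda_0,\qquad
\chi=1+\|X\|_{\rm op}^2/\tau.
\]
Given $\gamma$ and $\varsigma^2$, the response is
$\mathcal N(0,\varsigma^2\Sigma_\gamma)$. Integrating out $\varsigma^2$ gives
\begin{equation}\label{ml}
p(Y|\gamma,X)\propto(\det\Sigma_\gamma)^{-1/2}Z_\gamma^{-(N+\nu_0)/2}.
\end{equation}

\subsection{Initialization from the Prior}

Let $\nu$ be the prior, as in \cite{Tru}. Since
$I\preceq\Sigma_\gamma\preceq\chi I$, any two values of \eqref{ml} have ratio at
most $\Gamma=\chi^{N+\nu_0/2}$. Hence $\mu\ge\nu/\Gamma$. If
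$\gamma\ne\emptyset$, then $\phi(\gamma)\ge1/2$, and so
$\pi(\gamma)\ge\nu(\gamma)/(2P\Gamma)$. For the empty model,
$\pi(\emptyset)=\sum_j\mu(\{j\})/(2\kappa)\ge h\nu(\emptyset)/(2\Gamma)$.
Therefore, for every dataset, Theorem~\ref{main} holds with
\begin{equation}\label{ell}
\ell=(N+\nu_0/2)\log\chi+\log(3P/h).
\end{equation}

\subsection{Datasets with a Strong Signal}

We have $\phi([P])=P/2$ and $\phi(\emptyset)\ge q_j(\emptyset)$ for every $j$. By
\eqref{ml},
\[
\frac{\max_\gamma\phi(\gamma)}{\min_\gamma\phi(\gamma)}\ge
\frac{h}{P\sqrt\chi}\Big(\frac{Z_\emptyset}{Z_{\{j\}}}\Big)^{(N+\nu_0)/2}.
\]
Suppose that $P$, $\chi$ and $1/h$ are polynomial in $N$, and that some covariate
reduces $Z_\emptyset$ by a fixed fraction. Then the expression in \eqref{old} is
small only when $T$ is exponential in $N$.

Suppose also that $P\ge2$, and that every model other than the mode has a
neighbour whose posterior probability is at least $4P$ times its own. Under this
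condition, \cite[Lemma 3]{ZS} shows that the spectral gap of $L$ is at least
$1/16$ times the smallest rate of such a move. These rates are at least $1/2$ by
\eqref{rates}, so we may take $R=32$. Theorem~\ref{main} then gives
\[
\Big(\E\big|E_{i,T}-\PIP(i)\big|^2\Big)^{1/2}\le
8\sqrt{\kappa v_i\frac P{ST}}+C\ell(\kappa+\ell^2)\frac P{ST},
\]
with $\ell$ as in \eqref{ell}. A polynomial number of iterations therefore
suffices.

\appendix

\section{Proof of Lemma \ref{forms}}\label{app:forms}

(a) Write $\psi=a+\psi_0$ with $a=\mu(\psi)$, and put $f_0=f-\mu(f)$. Note that
$b\ge0$. By the Cauchy--Schwarz inequality,
\[
\mu(f_0\psi^2)=2a\mu(f_0\psi_0)+\mu(f_0\psi_0^2)
\le\delta a^2+\big(\Var_\mu(f)/\delta+b\big)\mu(\psi_0^2).
\]
The claim follows from $a^2\le\mu(\psi^2)$ and \eqref{PI}.

(b) By \eqref{dir}, $\cE(f_b)\le\kappa/2$, so $\Var_\mu(f_b)\le R\kappa$. Also,
$\Var_\mu(f_b)\le\mu(f_b^2)\le P\kappa$. Since $\min\{P,R\}\le H(1)$, the variance
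bound follows. Next, for real $x$ and $y$,
\[
|y^2-x^2|\le2|x||y-x|+(y-x)^2\le\eps x^2+(2/\eps)(y-x)^2.
\]
Use this in \eqref{flux} with $x=\psi(\gamma)$ and $y=\psi(\gamma-j)$. For
$f=\psi^2$ we obtain \eqref{down}. For $f=\one\{|\gamma|\le b\}\psi^2$, only the
terms with $|\gamma|\le b+1$ contribute to \eqref{flux}, and hence
\[
\mu(\phi f)\le(1+\eps/2)\,\mu\big(|\gamma|\one\{|\gamma|\le b+1\}\psi^2\big)
+(2/\eps)\cE(\psi).
\]
This implies \eqref{up}.

(c) We adapt the iteration of Gromov and Milman \cite{GM}. Put
$G(k)=\mu(|\gamma|\one\{|\gamma|>k\})\le\kappa$. By \eqref{flux}, we have
$\kappa\,\pi(|\gamma|>k)\le G(k)$. Let $k\ge2\kappa$ be an integer, and let
$f=(|\gamma|-k)_+$. Markov's inequality gives $\mu(f>0)\le1/2$, so
$\mu(f)^2\le\mu(f^2)/2$. Consequently,
\[
\mu(f^2)\le2\Var_\mu(f)\le2R\,\cE(f)=R\,G(k).
\]
For $x>k'>k$ we have $(x-k)^2\ge x(\sqrt{k'}-\sqrt k)^2$. It follows that
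\[
G(k')\le\frac{R}{(\sqrt{k'}-\sqrt k)^2}\,G(k).
\]
With $k_j=(\lceil\sqrt{2\kappa}\rceil+j\lceil\sqrt{eR}\rceil)^2$, induction gives
$G(k_j)\le\kappa e^{-j}$. The integer $b(u)=\min\{P,k_{\lceil u\rceil}\}$ has the
required properties. \qed

\section{Proof of Lemma \ref{num}}\label{app:num}

If $v_i=0$, then $g=0$ and all the claims are immediate. Assume that $v_i>0$.

(a) If $n\le B(u)$, use $|A_n|\le W_n$ and Lemma~\ref{den}. Otherwise, put
$\delta=\sqrt{\kappa Rv_iu/n}\le\sqrt{B(u)/n}$. Apply Lemma~\ref{forms}(a) to
$\pm g$ with $b=1$, and then Lemma~\ref{transfer}. With probability at least
$1-2e^{1-u}$,
\[
|A_n|\le\delta W_n+R(1+v_i/\delta)u.
\]
On the event of Lemma~\ref{den}, this yields
\[
\kappa|A_n|\le\delta n+C\delta\sqrt{nB(u)}+\kappa Ru+\kappa Rv_iu/\delta
\le2\sqrt{\kappa Rv_inu}+CB(u).
\]

(b) Since $z-Kz=g/\phi$, we have the usual martingale decomposition
\[
A_n=\sum_{k=1}^n\big(z(\xi_{k+1})-Kz(\xi_k)\big)+z(\xi_1)-z(\xi_{n+1}).
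\]
Under $\Prob_\pi$, each martingale increment has variance
\begin{equation}\label{incr}
\pi(z^2)-\pi\big((Kz)^2\big)=\pi\big(2zg/\phi-g^2/\phi^2\big)=\sigma_i^2/\kappa^2.
\end{equation}
By Minkowski's inequality, it suffices to show that
$\kappa^2\pi(z^2)\le CB(1)^2$.

The inequality $(x^2-y^2)^2\le\frac43(x-y)(x^3-y^3)$ gives
$\cE(z^2)\le\frac43\cE(z^3,z)=\frac43\mu(z^3g)$. By \eqref{PI} and \eqref{zb},
\[
\mu(z^4)\le\mu(z^2)^2+R\,\cE(z^2)\le R^4+\tfrac43R\,\mu(z^4)^{3/4}.
\]
This forces $\mu(z^4)\le(2R)^4$. Using $\Var_\mu(|\gamma|)\le\kappa H(1)$, we get
\[
\mu(|\gamma|z^2)\le\kappa\mu(z^2)+\sqrt{\kappa H(1)\mu(z^4)}\le5H(1)R^2.
\]
Finally, \eqref{up} with $b=P$ and $\eps=1$ gives
\[
\kappa^2\pi(z^2)=\kappa\mu(\phi z^2)
\le2\kappa\big(\mu(|\gamma|z^2)+\cE(z)\big)\le12B(1)^2.
\]

(c) Suppose that $\sigma_i=0$. By \eqref{incr}, the increments vanish, so $z$ is
constant on the set of neighbours of each state. Thus $z$ depends only on the
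parity of $|\gamma|$, and $g=\phi(z-Kz)=a(-1)^{|\gamma|}\phi$ for a constant $a$.
But $g$ does not change when coordinate $i$ is flipped, and $\phi>0$. Hence $a=0$,
which contradicts $v_i>0$. \qed

\section{Proof of Lemma \ref{lin}}\label{app:lin}

Put $a=\ell+u$ and $B=B(a)$. Since $\nu K\le e^\ell\pi$, the law of $\xi$ is
bounded by $e^\ell\Prob_\pi$. Hence Lemmas~\ref{den} and \ref{num}(a), applied at
level $a$, hold for $\xi$ with probability at least $1-Ce^{-u}$.

\emph{Step 1: linearization.} Put $\Delta=1-\kappa W_n/n$ and $x=\sqrt{B/n}$. Then
\[
\frac{A_n}{W_n}-\frac{\kappa A_n}n=\frac{A_n}{W_n}\Delta,\qquad
\bigg|\frac{A_n}{W_n}\bigg|\le1.
\]
With probability at least $1-Ce^{-u}$, both $|\Delta|$ and $\kappa|A_n|/n$ are at
most $C(x+x^2)$. If $x\ge1$, this gives $|\Delta|\le Cx^2$. If $x<1$, it gives
$|\Delta|\le Cx$ and $|A_n/W_n|\le\kappa|A_n|/n+|\Delta|\le Cx$. In both cases,
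\begin{equation}\label{step1}
|A_n/W_n-\kappa A_n/n|\le CB/n.
\end{equation}

\emph{Step 2: mixing of the lazy chain.} Let $\bar K=(I+K)/2$. We use a weak
Poincar\'e inequality in the sense of \cite{RW}. Put $b=b(2a)$ and
$\Lambda=2(b+1)R+2\le CRH(a)$. Let $f$ take values in $[0,e^\ell]$, and put
$\psi=f-\mu(f)$. By \eqref{up} with $\eps=1$, \eqref{PI} and
Lemma~\ref{forms}(c),
\[
\Var_\pi(f)\le\pi(\psi^2)
\le\kappa^{-1}\mu\big(\phi\,\one\{|\gamma|\le b\}\psi^2\big)+e^{2\ell-2a}
\le\Lambda\langle f,(I-K)f\rangle_\pi+e^{-2u}.
\]
The density of $\nu K\bar K^k$ with respect to $\pi$ is $\bar K^k(\nu K/\pi)$, and
it takes values in $[0,e^\ell]$. Let $V_k$ be its variance under $\pi$. The
spectrum of $\bar K$ lies in $[0,1]$, so $I-\bar K^2\succeq(I-K)/2$. Therefore
\[
V_k-V_{k+1}\ge\frac{V_k-e^{-2u}}{2\Lambda},
\qquad\text{and hence}\qquad
V_k\le e^{-2u}+e^{2\ell-k/(2\Lambda)}.
\]
For $m=\lceil4\Lambda a\rceil\le CB$, we conclude that
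$d_{\rm TV}(\nu K\bar K^m,\pi)\le\frac12\sqrt{V_m}\le e^{-u}$.

\emph{Step 3: coupling.} Couple the $\bar K$-chains started from $\nu K$ and from
$\pi$ as in Lemma~\ref{maxc}. This coupling does not depend on $n$ or $u$. Since
$K$ has zero diagonal, deleting consecutive repetitions from the two paths
produces $K$-chains $\xi$ and $\xi'$ with the required laws. By Step 2, with
probability at least $1-e^{-u}$ there are $0\le t,t'\le m$ such that
$\xi_{t+k}=\xi'_{t'+k}$ for all $k\ge1$. On this event,
\[
|A_n-A_n'|\le W_m+W_m'+\big(W'_{n+m}-W'_{(n-m)_+}\big),
\]
where empty sums are zero. For $n\le m$ this follows from $|g|\le1$. For $n>m$ it
follows from $A_n-A_t=A'_{n-t+t'}-A'_{t'}$.

Each of the three terms on the right is a sum of at most $2m\le CB$ consecutive
weights over a deterministic range. By Lemma~\ref{den} at level $a$ and the
stationarity of $\xi'$, each is at most $CB/\kappa$ with probability at least
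$1-Ce^{-u}$. Thus $\kappa|A_n-A_n'|/n\le CB/n$, and \eqref{step1} completes the
proof. \qed

\section{Proof of Lemma \ref{hard}}\label{app:hard}

Write $w=w_\omega$. Call a state \emph{light} if it is neither a base state nor
heavy. The base states have total weight $M2^m$, and none of them contains
coordinate $1$. The heavy states have total weight $2t_\omega M2^m$, half of which
is on states containing coordinate $1$. The light states have total weight at most
$2^P\eps=\delta/(200P)$. This proves the estimate for $\mu_\omega(\gamma_1=1)$.

Base and heavy states have at most $2m+2$ elements, so $\kappa\le2m+3\le s$. Since
$t_\omega\le r$ and $4\le r\le M\le(P/8)^m$, the total weight satisfies
$Z\le3rM2^m\le3P^{2m}/32^m$. Using $\phi(\gamma^\circ)\ge m/2$, we get
\[
\pi(\gamma^\circ)=\frac{\phi(\gamma^\circ)}{\kappa Z}\ge\frac1{7Z}
\ge P^{-2m}\ge P^{-s}.
\]

It remains to verify \eqref{PI}. Let $f:\Omega\to\mathbb R$. After subtracting a
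constant, we may assume that $f$ sums to zero over the base states. Put
\[
D=\sum_\gamma w(\gamma)\sum_{j\in\gamma}\big(f(\gamma)-f(\gamma-j)\big)^2
=2Z\cE(f).
\]

\emph{Base states.} A uniform base state consists of $2m$ independent components,
one for each block and one for each element of $F$. The Efron--Stein inequality
\cite[Theorem 3.1]{BLM} states that $\Var(f)\le\sum_k\E(f-f^{(k)})^2$ whenever
$f^{(k)}$ does not depend on component $k$. Let $f^{(k)}$ be the value of $f$ at
the state with component $k$ emptied. This gives
\[
\sum_{\gamma\text{ base}}f(\gamma)^2\le D.
\]

\emph{Marked states.} For a marked state $\gamma$,
\[
mf(\gamma)^2\le2\sum_{j\in F}\big(f(\gamma)-f(\gamma\triangle\{j\})\big)^2
+2\sum_{j\in F}f(\gamma\triangle\{j\})^2.
\]
Sum this over the marked states. Each edge between base states occurs at most
twice in the first sum. By \eqref{syn}, each base state occurs at most once in the
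second. Hence $m\sum_{\gamma\text{ marked}}f(\gamma)^2\le6D$.

\emph{Heavy states.} Let $\gamma$ be marked, and let $d_1,d_2$ be the increments
of $f$ along the path $\gamma$, $\gamma\cup\{j\}$, $\gamma\cup\{j,1\}$ through its
two heavy states. Then
\[
f(\gamma\cup\{j\})^2+f(\gamma\cup\{j,1\})^2\le5\big(f(\gamma)^2+d_1^2+d_2^2\big).
\]
These paths are disjoint, and their edges have coefficient $mr$ in $D$. Therefore
\[
\sum_{\gamma\text{ heavy}}w(\gamma)f(\gamma)^2\le(30r+5)D.
\]

\emph{Light states.} For each light state $\gamma$, choose a neighbour $\gamma'$
which is closer to $\gamma^\circ$. Then $w(\gamma)\le\eps w(\gamma')$, so
\[
w(\gamma)f(\gamma)^2\le2w(\gamma)\big(f(\gamma)-f(\gamma')\big)^2
+2\eps w(\gamma')f(\gamma')^2.
\]
The edges $\{\gamma,\gamma'\}$ are distinct, and each has coefficient at least
$w(\gamma)$ in $D$. Each state occurs as $\gamma'$ at most $P$ times, and
$2\eps P\le1/2$. Hence
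\[
\sum_{\gamma\text{ light}}w(\gamma)f(\gamma)^2
\le2D+\frac12\sum_{\gamma\in\Omega}w(\gamma)f(\gamma)^2.
\]

Adding the bounds for base, heavy and light states gives
$\sum_\gamma w(\gamma)f(\gamma)^2\le2(30r+8)D\le64rD$. It follows that
$\Var_{\mu_\omega}(f)\le128r\,\cE(f)=R\,\cE(f)$. \qed

\end{document}
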